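# Recovering the Surprisal–Rényi Free Energy from Its Endpoint Cumulants

Claude

*Autonomous unpublished manuscript*

## Abstract

The Surprisal–Rényi Free Energy (SRFE) joins the reverse and forward Kullback–Leibler (KL) divergences as its order $\tau$ runs from $0$ to $1$. Matsumoto et al. (2026) showed that the mean and variance of the log-likelihood ratio describe it to first order near either endpoint. We extend this local result to all orders and to every $\tau\in(0,1)$. For a log-likelihood ratio with upper tail of type $\exp(-\lambda x^\beta)$, we find the exact worst-case error exponent, including its constant, for recovering SRFE from $n$ cumulants at one endpoint or at both. At the forward endpoint, the exponent is an explicit multiple of $n^{2-1/\beta}\tan(\pi\tau/2)$ for $1/2<\beta<1$ and of $(\log n)^2\tan(\pi\tau/2)$ for $\beta=1/2$. The cumulant series can have radius of convergence zero in both cases. Convergence is geometric, with an explicit ratio, for $\beta\ge1$, and recovery is impossible for $\beta<1/2$. A single decreasing sequence of upper bounds attains all the optimal one-endpoint rates without knowing the tail, and it reproduces the mean–variance expansion as $\tau\uparrow1$.

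## 1 Introduction

When a model $Q$ is fitted to a target $P$, the choice of divergence decides which errors the fit tolerates. The two KL divergences average the log-likelihood ratio $\Delta=\log(dP/dQ)$, under $P$ and under $Q$ respectively. Matsumoto et al. (2026) connect them by the normalized Rényi divergence
$$
D^\tau_{\rm SRFE}(P\|Q)=-\frac{\log F(\tau)}{\tau(1-\tau)},\qquad F(\tau)=\mathbb E_P\,e^{-(1-\tau)\Delta}.
$$
Their central result (Section 3.2 of their paper) assumes that $F$ can be differentiated under the integral in a neighborhood of $\tau=1$. It states that, as $\tau\uparrow1$,
$$
D^\tau_{\rm SRFE}(P\|Q)=D_{\rm KL}(P\|Q)+(1-\tau)\Big(D_{\rm KL}(P\|Q)-\tfrac12{\rm Var}_P[\Delta]\Big)+O\big((1-\tau)^2\big),\tag{1}
$$
with a mirror statement at $\tau=0$.

Training uses a fixed interior order such as $\tau=1/2$, where (1) gives no error bound. Adding Taylor terms need not help, since the series may diverge. We ask how much the endpoint cumulants determine about the interior of the curve, whatever method is used to extract that information.

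**Contributions**

1. We determine the exact error exponent for recovering SRFE from $n$ cumulants, for every $\tau\in(0,1)$, every tail exponent $\beta\ge1/2$, and data from one or both endpoints (Section 3.1). A single pair $(P,Q)$ attains the exponent for all $\tau$.
2. We show that for $\beta<1/2$, two pairs can share all cumulants at both endpoints and have different SRFE at every interior order (Section 3.1).
3. We replace (1) by an expansion whose remainder bound holds on all of $(0,1)$, and prove that it converges at the optimal rate in every tail class with $\beta\ge1/2$ simultaneously (Section 3.2).

**Outline** Section 2 sets up the problem and Section 3 states the results. Section 4 gives examples, and Section 5 discusses limitations. Appendices A, B and C contain the notation, related work and proofs.

## 2 Background

**Notation** Assume $P\ll Q$, let $\mu$ be the law of $\Delta$ under $P$, and put $s=1-\tau$. For a signed measure $\nu$ on $\mathbb R$, write $\hat\nu(z)=\int e^{-zx}d\nu(x)$. Then $F(\tau)=\hat\mu(s)$, so SRFE depends only on $\mu$. We denote it by $D^\tau(\mu)$.

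Call a probability measure $\mu$ *admissible* if $\hat\mu(1)\le1$. These are exactly the laws of log-likelihood ratios: take $P=\mu$ and $Q=e^{-x}\mu$, placing any missing mass of $Q$ on an extra point. We have $Q\ll P$ exactly when $\hat\mu(1)=1$. In that case $e^{-x}\mu$ is the law of $\Delta$ under $Q$.

**Definition 2.1 (Matching).** Two admissible laws *$1$-match to order $n$* if the functions $x^j$, $0\le j\le n$, are integrable with the same integrals under both. They *$2$-match to order $n$* if this also holds for $x^je^{-x}$, $0\le j\le n$.

Thus $d$-matching expresses equality of the first $n$ cumulants at $d$ endpoints. The data in (1) correspond to $d=1$ and $n=2$.

**Definition 2.2 (Tail classes).** Fix $\beta,\lambda>0$ and $M>1$. Put $w(x)=\lambda\max(x,0)^\beta$ and
$$
\|\nu\|_+=\int e^{w(x)}d|\nu|,\qquad \|\nu\|_-=\int e^{-x+w(-x)}d|\nu|.
$$
The class $\mathcal C_1$ consists of the admissible $\mu$ with $\|\mu\|_+\le M$. The class $\mathcal C_2$ consists of the $\mu\in\mathcal C_1$ with $\hat\mu(1)=1$ and $\|\mu\|_-\le M$.

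In terms of the pair, the two bounds read $\mathbb E_Pe^{w(\Delta)}\le M$ and $\mathbb E_Qe^{w(-\Delta)}\le M$. Results for the reverse endpoint alone follow from $D^\tau_{\rm SRFE}(P\|Q)=D^{1-\tau}_{\rm SRFE}(Q\|P)$.

**Motivation for going beyond the local expansion** Finiteness of $F$ in a two-sided neighborhood of $1$ is the case $\beta=1$. Without it, the cumulant series has radius of convergence zero. This already happens when a Gaussian is fitted to a Laplace target. A global theory should therefore cover $\beta<1$.

## 3 Global Endpoint Analysis

### 3.1 Exact Recovery Rates

Put $\gamma_\beta=\Gamma(\beta+\frac12)/(\sqrt\pi\,\Gamma(\beta))$ and
$$
A_n=\begin{cases}(\lambda/\pi)^2(\log n)^2,&\beta=\frac12,\\[3pt]
\big(\frac{2\beta}{2\beta-1}\big)^2(\lambda\gamma_\beta)^{1/\beta}\,n^{2-1/\beta},&\frac12<\beta<1.\end{cases}
$$
With $\theta_d=\pi/(2+2d\lambda)$, put
$$
B_1(z)=\frac{\sin(\theta_1z)}{\sin(\theta_1(2-z))},\qquad B_2(z)=\tan(\theta_2z)\tan(\theta_2(1-z)).
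$$
Define the exponents $\mathcal E_{n,d}(\tau)$ by the following table.

| Tail | One endpoint ($d=1$) | Both endpoints ($d=2$) |
|---|---|---|
| $\frac12\le\beta<1$ | $\dfrac\pi2A_n\tan\dfrac{\pi\tau}2$ | $\dfrac{\pi A_n}{\sin\pi\tau}$ |
| $\beta=1$ | $-n\log B_1(1-\tau)$ | $-n\log B_2(1-\tau)$ |
| $\beta>1$ | $n\log\dfrac{1+\tau}{1-\tau}$ | $2\Big(1-\dfrac1\beta\Big)n\log n$ |

**Theorem 3.1 (Exact error exponents).** Let $\beta\ge1/2$, $\lambda>0$, $M>1$ and $d\in\{1,2\}$.

**(i)** Fix $\tau\in(0,1)$. As $n\to\infty$,
$$
|D^\tau(\mu)-D^\tau(\mu')|\le\exp\big(-(1+o(1))\,\mathcal E_{n,d}(\tau)\big),
$$
uniformly over $\mu\in\mathcal C_d$ and all admissible $\mu'$ that $d$-match $\mu$ to order $n$. No tail condition is imposed on $\mu'$.

**(ii)** There are laws $\mu,\mu_n\in\mathcal C_d$, all arising from mutually absolutely continuous pairs, such that $\mu_n$ $d$-matches $\mu$ to order $n$ and, for every $\tau\in(0,1)$,
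$$
|D^\tau(\mu)-D^\tau(\mu_n)|=\exp\big(-(1+o(1))\,\mathcal E_{n,d}(\tau)\big).
$$

**Theorem 3.2 (Failure below one half).** Let $\beta<1/2$, $\lambda>0$ and $M>1$. There are $\mu,\mu'\in\mathcal C_2$ that $2$-match to every order and satisfy $D^\tau(\mu)\ne D^\tau(\mu')$ for all $\tau\in(0,1)$.

**Interpretation** For $1/2\le\beta<1$, the tail enters only through $A_n$, and the dependence on $\tau$ is universal. The contributions of the two endpoints add, since $\tan(\pi\tau/2)+\cot(\pi\tau/2)=2/\sin\pi\tau$.

For $\beta>1$ the behavior is different. The one-endpoint rate saturates at $((1-\tau)/(1+\tau))^n$, while two endpoints give faster than geometric convergence. Lemma C.4 gives a bound at finite $n$ under an exponential moment.

### 3.2 A Convergent Mean–Variance Expansion

Suppose $\mathbb E_P\Delta^{2k}<\infty$. Let $\sigma_k$ be the Gauss quadrature rule of $\mu$, that is, the law with at most $k$ atoms that has the same first $2k-1$ moments. Define
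$$
F_k(\tau)=\hat\sigma_k(1-\tau),\qquad D_k^\tau=-\frac{\log F_k(\tau)}{\tau(1-\tau)}.
$$
Let $h_k$ be the minimum of $\mathbb E_P[q(\Delta)^2]$ over monic polynomials $q$ of degree $k$. In particular, $h_1={\rm Var}_P[\Delta]$.

**Theorem 3.3 (Global remainder).** The law $\sigma_k$ is admissible. For every $\tau\in(0,1)$, we have $D_1^\tau\ge\dots\ge D_k^\tau\ge D^\tau(\mu)$ and
$$
0\le F(\tau)-F_k(\tau)\le(1-\tau)^{2k}\Big(\frac{h_k}{(2k)!}\Big)^{\tau}.\tag{2}
$$
Moreover, $(F(\tau)-F_k(\tau))/(1-\tau)^{2k}\to h_k/(2k)!$ as $\tau\uparrow1$.

For $k=1$, write $m=D_{\rm KL}(P\|Q)$ and $V={\rm Var}_P[\Delta]$. Then (2) becomes
$$
-\frac{\log\big(e^{-(1-\tau)m}+(1-\tau)^2(V/2)^\tau\big)}{\tau(1-\tau)}\le D^\tau_{\rm SRFE}(P\|Q)\le\frac m\tau .
$$
The lower bound holds at every order and has exactly the expansion (1). For $k=2$, (2) gives $D^\tau(\mu)=D_2^\tau+O((1-\tau)^3)$. Expanding the two-atom expression $D_2^\tau$ recovers (1) under a finite fourth moment.

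**Corollary 3.4 (Adaptive optimality).** Let $\beta\ge1/2$ and $\tau\in(0,1)$. Among all functions of the first $n$ cumulants at $d$ endpoints, the least worst-case error in estimating $D^\tau$ over $\mathcal C_d$ is $\exp(-(1+o(1))\mathcal E_{n,d}(\tau))$. This rate is attained by a rule independent of $\beta,\lambda,M$. For $d=1$, one such rule is $D^\tau_{\lceil n/2\rceil}$.

## 4 Examples

**Gaussian approximation of a log-concave target** Let $P$ have a log-concave density on a Euclidean space, and let $Q$ be a nondegenerate Gaussian. The density of $P$ is bounded and has exponential tails. Hence $\Delta(x)\le C(1+|x|^2)$, and $\mu\in\mathcal C_1$ with $\beta=1/2$ for some $\lambda,M$. Therefore $D_k^\tau\downarrow D^\tau_{\rm SRFE}(P\|Q)$ for every $\tau\in(0,1)$.

**A divergent cumulant series** Take $p(x)=e^{-|x|}/2$ and $Q=N(0,1)$. Then $\Delta$ has no positive exponential moment under $P$, so its cumulant series diverges. Nevertheless $\beta=1/2$ is allowed with every $\lambda<\sqrt2$, and
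$$
0\le D_k^\tau-D^\tau_{\rm SRFE}(P\|Q)\le\exp\Big(-\frac{1+o(1)}\pi\tan\frac{\pi\tau}2\,(\log k)^2\Big).
$$

**Bounded $\chi^2$ divergence** This corresponds to $\beta=\lambda=1$. At $\tau=1/2$, the optimal geometric ratio is $\sqrt2-1$ from one endpoint. With both $\chi^2$ divergences bounded and data from both endpoints, it is $7-4\sqrt3$.

## 5 Discussion

The mean–variance formula is the beginning of an expansion that converges along the whole path between the KL divergences, and Theorem 3.1 gives its best possible speed. The proof for heavy tails rests on the constraint $\mathbb E_Pe^{-\Delta}\le1$. This constraint makes $F$ bounded in a complex strip, and the Poisson kernel of that strip produces the factor $\tan(\pi\tau/2)$.

The rates are worst-case over a tail class, so a particular pair may converge faster. They are stated for fixed $\tau$ and identify the leading term of the logarithm of the error. We also assume exact cumulants. Balancing the approximation error against sampling noise in estimated cumulants is a natural next problem.

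## Appendix A Notation

| Symbol | Definition |
|---|---|
| $\mu$ | Law of $\Delta$ under $P$ |
| $s$ | $1-\tau$ |
| $\hat\nu(z)$ | $\int e^{-zx}d\nu(x)$ |
| $w(x)$ | $\lambda\max(x,0)^\beta$ |
| $d$ | Number of endpoints used |
| $\mathcal C_d$ | Tail class |
| $\mathcal E_{n,d}(\tau)$ | Optimal error exponent |

## Appendix B Related Work

**Rényi divergence near order one** The bound $D^\tau\le m/\tau$ is monotonicity of the Rényi divergence in its order (van Erven and Harremoës, 2014). Variance corrections with explicit remainders appear in Dupuis and Fawzi (2019), and Boes et al. (2020) discuss the cumulant expansion. Salazar (2023) obtains a tight bound from the mean for pairs related by an involution. These works do not give optimal rates as the number of cumulants grows.

**Moment bounds** Bounding a Laplace transform by quadrature is classical (Karlin and Studden, 1966; Gordon, 1968; Eckberg, 1977; Golub and Meurant, 2010). The rules $\sigma_k$ and their monotonicity come from that theory, and (2) combines the standard remainder with Hölder's inequality.

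The qualitative threshold $1/2$ is familiar from Hardy's condition and Stieltjes's counterexample on the half-line (see Stoyanov and Lin, 2012), and from boundary quasianalyticity (Korenblum, 1965). Theorem 3.2 adapts that counterexample to two endpoints.

**Approximation rates** Hochbruck and Lubich (1997) and Aggarwal and Alman (2022) treat polynomial approximation of the exponential on bounded sets. On the whole line, the closest result we know is that of Kononova (2020), who completes work of Mergelyan. For even weights, she determines the logarithm of the error in approximating the Cauchy kernel, up to constant factors. Our problem has unequal tails and a different kernel, and we obtain the leading constant. To our knowledge Theorem 3.1 is new, and its main content is the range $1/2\le\beta<1$.

**Borrowed techniques** Writing a weight as a mixture of Green functions follows Buyarov and Rakhmanov (1999); the number $a$ in Section C.2 is the Mhaskar–Rakhmanov–Saff number. Lower bounds from measures dual to best polynomial approximation are standard (Lepski et al., 1999). Step 6 of that section is the usual tilting proof of an exponential Tauberian theorem. The case $\beta\ge1$ combines Markov–Krein theory with the Schwarz lemma.

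## Appendix C Proofs

Constants $c,C>0$ are independent of $n$ and may change between occurrences. Asymptotic constructions are made for all sufficiently large $n$.

### C.1 Preliminaries

For admissible $\mu$, convexity gives $|\hat\mu(z)|\le1$ on $0\le\operatorname{Re}z\le1$. By Jensen's inequality, $\hat\mu(s)\ge\exp(-\int\max(x,0)\,d\mu)$, which is bounded away from zero on $\mathcal C_1$. Hence, for fixed $\tau$, $\mu\in\mathcal C_1$ and admissible $\mu'$,
$$
|\hat\mu(s)-\hat\mu'(s)|\le|D^\tau(\mu)-D^\tau(\mu')|\le C|\hat\mu(s)-\hat\mu'(s)|,\tag{3}
$$
where the second inequality holds once the difference of transforms is small enough. It therefore suffices to study transforms.

**Reflection** Define $\nu^*$ by $\int f\,d\nu^*=\int f(-x)e^{-x}d\nu$. This operation exchanges $P$ and $Q$. It satisfies $\widehat{\nu^*}(z)=\hat\nu(1-z)$ and $\|\nu^*\|_\pm=\|\nu\|_\mp$. For $\beta\le1$, the function $w$ is subadditive, so both norms are submultiplicative under convolution.

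Call $\nu$ *$d$-null to order $n$* if it annihilates the functions used to define $d$-matching to order $n$. Suppose both norms of $\nu$ are finite and $\nu$ is $1$-null to order $n$. Then $\nu*\nu^*$ is $2$-null to order $n$, because $\nu$ and $e^{-x}\nu^*$ both annihilate polynomials of degree at most $n$.

**Inversion** Let $G$ be analytic on a closed vertical strip and real on the real axis. Suppose $|G(t+iy)|\le b(t)e^{-y^2}$ there, with $b$ bounded. By Fourier inversion and Cauchy's theorem, $G$ is the transform, inside the strip, of a real density $f$ with
$$
|f(x)|\le b(t)e^{tx}\quad\text{for every real }t\text{ in the strip}.\tag{4}
$$

Put $N_1(\nu)=\|\nu\|_++\int e^{-x}d|\nu|$ and $N_2(\nu)=\|\nu\|_++\|\nu\|_-$.

**Lemma C.1 (From signed measures to pairs).** Let $\nu_n$ be $d$-null to order $n$, with $0<N_d(\nu_n)<\infty$. There are $\mu,\mu_n\in\mathcal C_d$ with $\hat\mu(1)=\hat\mu_n(1)=1$ that $d$-match to order $n$ and satisfy, for every $\tau\in(0,1)$ and some $c_\tau>0$,
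$$
|D^\tau(\mu)-D^\tau(\mu_n)|\ge\frac{c_\tau\,|\hat\nu_n(s)|}{n^2N_d(\nu_n)}.
$$

*Proof.* If $d=1$, first convolve $\nu_n$ with $\delta_0-e^{-1}\delta_{-1}$. This preserves nullity, at most doubles $N_1$, and multiplies the transform by $1-e^{z-1}$. In both cases we may thus assume $\hat\nu_n(0)=\hat\nu_n(1)=0$, and we normalize to $N_d(\nu_n)=1$.

Put $\bar\nu=\sum_nn^{-2}|\nu_n|$. For small $\varepsilon>0$, set
$$
\mu=\varepsilon\bar\nu+(1-\varepsilon\bar\nu(\mathbb R))\delta_t,\qquad\mu_n=\mu+\varepsilon n^{-2}\nu_n,
$$
where $t$ is determined by $\hat\mu(1)=1$. These are probability measures with the required matching. Their relevant norms are at most $\|\delta_t\|_\pm+3\varepsilon$. As $\varepsilon\to0$ we have $t\to0$, so this bound tends to $1<M$. Fix a small $\varepsilon$ and apply (3). ∎

Since $\log n=o(\mathcal E_{n,d})$, part (ii) of Theorem 3.1 follows from part (i) once we construct measures $\nu_n$, independent of $\tau$ and $d$-null to order $n$, with
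$$
|\hat\nu_n(s)|/N_d(\nu_n)\ge\exp\big(-(1+o(1))\mathcal E_{n,d}(\tau)\big).\tag{5}
$$

### C.2 Proof of Theorem 3.1 for $1/2\le\beta<1$

We first prove a real-variable bound that is sharp only as $s\downarrow0$. The maximum principle then improves it to the exact exponent at every $s$. For the lower bound, we modify a measure on the half-line so that its transform is extremal in the strip.

Write $A=A_n$, and note that $A\ge c(\log n)^2$. Define
$$
K(z)=\frac\pi2\cot\frac{\pi z}2,\qquad K_1=K,\qquad K_2(z)=K(z)+K(1-z)=\frac\pi{\sin\pi z}.
$$
Then $\mathcal E_{n,d}(\tau)=AK_d(s)$. Away from its pole, $K$ is purely imaginary on the lines $\operatorname{Re}z=0$ and $\operatorname{Re}z=1$. The function $R(z)=1/z-K(z)$ is analytic and bounded, with bounded derivative, on $|\operatorname{Re}z|\le3/2$.

**Lemma C.2 (From a ray to a half-plane).** Let $v_n\le0$ be subharmonic on $\operatorname{Re}\zeta>0$. Suppose $v_n(t)\le-t+o(1)$ locally uniformly for real $t>0$. Then $v_n(\zeta)\le-\operatorname{Re}\zeta+o(1)$ uniformly on bounded subsets of the half-plane.

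*Proof.* Since $v_n\le0$, the hypothesis holds uniformly on $(0,L]$ for each $L$. Consider $v_n+\operatorname{Re}\zeta$ on the quarter-disc $|\zeta|<L$, $0<\arg\zeta<\pi/2$. It is at most $L$ throughout, and its upper limits on the two radii are at most $o(1)$. At a point with $|\zeta|\le L/2$, the harmonic measure of the arc is at most $C(|\zeta|/L)^2$, as one sees by squaring. Therefore
$$
v_n(\zeta)+\operatorname{Re}\zeta\le o(1)+C|\zeta|^2/L.
$$
The lower quarter-disc is treated in the same way. Let $n\to\infty$ and then $L\to\infty$. ∎

**Step 1: A potential for the weight.** Let $g_b$ be the Green function of $\mathbb C\setminus[0,b]$ with pole at infinity. It vanishes on $[0,b]$, and
$$
g_b(x)=2\operatorname{arccosh}\sqrt{x/b}\quad(x>b),\qquad g_b(-y)=2\operatorname{arcsinh}\sqrt{y/b}\quad(y>0).
$$
Put $\rho(b)=\lambda\gamma_\beta b^\beta$, define $a$ by $\rho(a)=n$, and set $U(z)=\int_0^ag_b(z)\,d\rho(b)$. The function $U$ is continuous, harmonic off $[0,a]$, and equal to $n\log|z|+O(1)$ as $z\to\infty$. For $x>0$, integration by parts gives
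$$
\int_0^xg_b(x)\,d\rho(b)=\int_0^x\frac{\rho(b)\sqrt x}{b\sqrt{x-b}}\,db=\lambda\gamma_\beta x^\beta\int_0^1\frac{t^{\beta-1}}{\sqrt{1-t}}\,dt=w(x).
$$
Thus $U=w$ on $[0,a]$ and $U\le w$ on $[a,\infty)$.

For $0<y<a$, split the integral for $U(-y)$ at $b=y$. Scaling, together with $|\operatorname{arcsinh}t-t|\le t^3$, gives
$$
U(-y)=2\sqrt y\int_y^ab^{-1/2}d\rho(b)+O(y^\beta).
$$
Take $y=Av$ with $v>0$ fixed. Then $y=o(a)$ and $y^\beta=o(A)$. If $\beta>1/2$, the last integral is asymptotic to $\frac{2\beta}{2\beta-1}n/\sqrt a=\sqrt A$. If $\beta=1/2$, it equals $\frac\lambda{2\pi}\log(a/y)\sim\sqrt A$. Hence
$$
U(-Av)=(2\sqrt v+o(1))A.\tag{6}
$$

**Step 2: A nonnegative polynomial.** We construct $\Omega$ of degree at most $n$, with $\Omega(0)=1$ and with all zeros positive and of even multiplicity, such that
$$
0\le\Omega\le e^w\ \text{ on }[0,\infty),\qquad\log\Omega(-Av)=(2\sqrt v+o(1))A.\tag{7}
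$$
Let $\delta=(\log n)^{-1/2}$ and $b_j=a(1+\delta)^{-j}$. Let $J$ be the last index with $b_J\ge A$. Then $J+1=O((\log n)^{3/2})=o(A)$. With $T_m$ the Chebyshev polynomial of the first kind, put
$$
m_j=\Big\lfloor\frac{\rho(b_j)-\rho(b_{j+1})}2\Big\rfloor,\qquad\Omega(x)=\prod_{j=0}^JT_{m_j}(1-2x/b_j)^2.
$$
The degree and zeros are as required. For real $x$, we have $|T_m(1-2x/b)|\le e^{mg_b(x)}$, and $g_b(x)$ is nonincreasing in $b$. So $\log\Omega\le U$ on $\mathbb R$, which gives both upper bounds in (7).

For the lower bound, use $T_m(1+2y/b)\ge\frac12e^{mg_b(-y)}$. For $j\le J$ we have $g_{b_j}(-Av)\le2\operatorname{arcsinh}\sqrt v$, so each rounding costs $O(1)$. Concavity of $\operatorname{arcsinh}$ gives $g_{b_j}(-y)\ge(1+\delta)^{-1/2}g_b(-y)$ for $b\in[b_{j+1},b_j]$. Therefore
$$
\log\Omega(-Av)\ge(1+\delta)^{-1/2}\int_A^ag_b(-Av)\,d\rho(b)-O(J+1).
$$
The omitted integral over $(0,A)$ is $O(A^\beta)$, so (6) completes the proof of (7).

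The function $y\mapsto\log\Omega(-y)$ is increasing, concave and zero at $0$. Monotonicity makes the limit in (7) locally uniform in $v\ge0$. Concavity and the case $v=9$ give $\log\Omega(-y)\le y$ for $y\ge9A$. Since $2\sqrt v-v\le1$, we obtain $\sup_{y\ge0}\Omega(-y)e^{-y}\le e^{A+o(A)}$. Splitting the integral at zero and using $\hat\mu(1)\le1$, we conclude that
$$
\int\Omega\,d\mu\le M+e^{A+o(A)}\quad\text{uniformly for }\mu\in\mathcal C_1.\tag{8}
$$

**Step 3: Enclosing the exponential.** We claim that for $r\in(0,1)$ and $Y>0$ there is a polynomial $\varphi$ of degree less than $n$ with
$$
0\le e^{-rx}-\varphi(x)\le\frac{e^{rY}}{\Omega(-Y)}\,\Omega(x)+e^{-(1-r)Y}e^{-x}\qquad(x\in\mathbb R).\tag{9}
$$
Write $\Omega(x)=\prod_{j=1}^N(1-x/\xi_j)$. Let $X_j$ be independent exponential variables of rates $\xi_j$, with partial sums $S_j$, and let $S=S_N$. For $x<\min\xi_j$, we have $\mathbb Ee^{xS}=1/\Omega(x)$. Conditionally on $S_{j-1}\le r<S_j$, the overshoot $S-r$ has the law of $X_j+\dots+X_N$. Hence
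$$
\varphi(x):=\Omega(x)\,\mathbb E[e^{(S-r)x};S>r]=\sum_{j=1}^N\Pr(S_{j-1}\le r<S_j)\prod_{i<j}(1-x/\xi_i)
$$
is a polynomial, and
$$
e^{-rx}-\varphi(x)=\Omega(x)\,\mathbb E[e^{(S-r)x};S\le r].
$$
Both sides are entire, so this identity holds for all $x$. The right side is nonnegative on $\mathbb R$.

If $x\ge-Y$, the expectation is at most $\mathbb Ee^{(r-S)Y}=e^{rY}/\Omega(-Y)$. If $x<-Y$, dropping the restriction $S\le r$ bounds the right side by $e^{-rx}\le e^{-(1-r)Y}e^{-x}$. This proves (9).

Now take any sequence of pairs $\mu,\mu'$ as in part (i), and put $G_n=\hat\mu-\hat\mu'$. The two laws give the same integrals to $\varphi$ and to $\Omega$, and both are admissible. Integrating (9) against each gives
$$
|G_n(r)|\le\frac{e^{rY}}{\Omega(-Y)}\int\Omega\,d\mu+e^{-(1-r)Y}.
$$
Choose $Y=A/r^2$. By (7) and (8), locally uniformly for $r\in(0,1)$,
$$
|G_n(r)|\le\exp\big(-A(1/r-1)+o(A)\big).\tag{10}
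$$
If $d=2$, reflection gives the same bound for $G_n(1-r)$.

**Step 4: The exact upper bound.** The function $u_n=A^{-1}\log(|G_n|/2)$ is subharmonic and nonpositive on $0<\operatorname{Re}z<1$. By (10), Lemma C.2 applies to $v_n(\zeta)=u_n(1/(1+\zeta))$. For each $\varepsilon>0$ it gives
$$
u_n(z)\le1-\operatorname{Re}(1/z)+o(1),
$$
uniformly on the part of the strip where $|z|\ge\varepsilon$. At points with $\operatorname{Re}(1/z)\le1$, this bound is immediate from $u_n\le0$. For $d=2$, the reflected bound also holds.

Remove from the strip the half-disc of radius $\varepsilon$ at $0$, and also the one at $1$ if $d=2$. On the remaining domain, $u_n+\operatorname{Re}K_d$ is subharmonic and bounded above. Its upper limits on the straight boundary are at most $0$. On the semicircles it is at most $C+o(1)$, with $C$ independent of $\varepsilon$, because $R$ is bounded.

The harmonic measure of the semicircles at $s$ tends to zero with $\varepsilon$. Letting $n\to\infty$ and then $\varepsilon\to0$ gives $\limsup u_n(s)\le-K_d(s)$. The sequence of pairs was arbitrary, so (3) proves part (i).

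**Step 5: A null measure on the half-line.** Apply Chebyshev's alternation theorem on $[0,a]$ to the approximation of $x^n$ by lower-degree polynomials, with weight $e^{-w}$. After normalization, it gives a polynomial $\Psi$ of degree $n$ and points $0\le x_0<\dots<x_n\le a$ with
$$
|\Psi|\le e^w\ \text{ on }[0,a],\qquad\Psi(x_j)=(-1)^je^{w(x_j)}.
$$
All zeros of $\Psi$ lie in $(x_0,x_n)$, so $\Psi$ decreases on $(-\infty,x_0]$. Since $\Psi(0)\le1$, this forces $x_0=0$. The function $\log|\Psi|-U$ is subharmonic off $[0,a]$, bounded above near infinity, and nonpositive on $[0,a]$. Thus $|\Psi|\le e^U$ everywhere.

Define
$$
\omega=\sum_{j=0}^nc_j\delta_{x_j},\qquad c_j=\frac{\kappa}{\prod_{i\ne j}(x_i-x_j)},
$$
with $\kappa>0$ chosen so that $\|\omega\|_+=1$. This is a multiple of a divided difference, so it is $1$-null to order $n-1$. The sign of $c_j$ is $(-1)^j$. For $y>0$, partial fractions give
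$$
\Lambda(y):=\int_0^\infty e^{-yt}\hat\omega(t)\,dt=\int\frac{d\omega(x)}{x+y}=\frac{\kappa}{y\prod_{j=1}^n(x_j+y)}.
$$
Consequently $\hat\omega$ is the integral from $0$ of a convolution of positive exponential functions. It is positive and increasing on $(0,\infty)$.

For any polynomial $q$ of degree at most $n$, the measure $\omega$ annihilates $(q(x)-q(-y))/(x+y)$. Hence $q(-y)\Lambda(y)=\int q(x)(x+y)^{-1}d\omega$. Taking $q=\Psi$ and then $q=\Omega$ gives
$$
\frac{e^{-U(-y)}}{a+y}\le\Lambda(y)\le\frac1{y\,\Omega(-y)}.
$$
Since $\log a=o(A)$, (6) and (7) imply
$$
\log\Lambda(Av)=-(2\sqrt v+o(1))A.\tag{11}
$$

**Step 6: Its transform.** We show that
$$
\hat\omega(r)=\exp(-A/r+o(A))\qquad(r>0).\tag{12}
$$
Monotonicity gives $\hat\omega(r)\le ye^{yr}\Lambda(y)\le e^{yr}/\Omega(-y)$. With $y=A/r^2$, this proves the upper bound, locally uniformly in $r$.

For the lower bound, fix $0<r_1<r_0<r$ and put $y=A/r_0^2$. Consider the contributions of $(0,r_1)$ and $(r,\infty)$ to the integral defining $\Lambda(y)$. With $t=r_1$ and $t=r$ respectively, they are at most
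$$
e^{(A/t^2-y)t}\Lambda(A/t^2)=\exp\big(-A(1/t+t/r_0^2)+o(A)\big).
$$
Since $1/t+t/r_0^2>2/r_0$, both are $o(\Lambda(y))$ by (11). Therefore $\Lambda(y)/2\le re^{-yr_1}\hat\omega(r)$ for large $n$. It follows that
$$
\liminf A^{-1}\log\hat\omega(r)\ge-2/r_0+r_1/r_0^2.
$$
Letting $r_1,r_0\to r$ proves (12).

We also have $|\hat\omega|\le1$ on the right half-plane. Lemma C.2, with $\zeta=1/z$, now gives
$$
|\hat\omega(z)|\le\exp\big(-A\operatorname{Re}(1/z)+o(A)\big)\quad\text{uniformly on }\operatorname{Re}z\ge1.\tag{13}
$$

**Step 7: From the half-line to the strip.** Let $\eta$ be the density with transform $\exp(AR(z)+z^2)$ on $|\operatorname{Re}z|<3/2$, and put $\nu=\omega*\eta$. Then $\nu$ is $1$-null to order $n-1$. By (12),
$$
\hat\nu(s)=\exp(-AK(s)+o(A))\qquad(0<s<1).\tag{14}
$$

It remains to bound the norms. Fix $\varepsilon\in(0,1/2)$; below, $C$ does not depend on $\varepsilon$. Since $R$ is purely imaginary on the imaginary axis, $|\operatorname{Re}R|\le C\varepsilon$ on $\operatorname{Re}z=\pm\varepsilon$. By (4), $|\eta(x)|\le Ce^{C\varepsilon A-\varepsilon|x|}$. As $\beta<1$,
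$$
\|\nu\|_+\le\|\omega\|_+\|\eta\|_+\le C_\varepsilon e^{C\varepsilon A}.
$$

On $\operatorname{Re}z=1+\varepsilon$ we have $|\operatorname{Re}K|\le C\varepsilon$. So (13) gives $|\hat\omega(z)e^{AR(z)}|\le e^{C\varepsilon A+o(A)}$ on that line. By (4), the density of $\nu$ is at most $e^{C\varepsilon A+o(A)}e^{(1+\varepsilon)x}$ in absolute value. The contribution of $x<0$ to $\|\nu\|_-$ is therefore at most $C_\varepsilon e^{C\varepsilon A+o(A)}$. The contribution of $x\ge0$ is at most $\|\nu\|_+$.

Since $\varepsilon$ is arbitrary, $\|\nu\|_\pm\le e^{o(A)}$. Use $\nu$ when $d=1$, and $\nu*\nu^*$ when $d=2$. The resulting measure is $d$-null to order $n-1$ and has $N_d\le e^{o(A)}$. By (14), its transform at $s$ is $\exp(-AK_d(s)+o(A))$. Replacing $n$ by $n+1$ and using $A_{n+1}\sim A_n$ proves (5), and hence part (ii). ∎

### C.3 Proof of Theorem 3.1 for $\beta\ge1$

For real numbers $r_1,\dots,r_{2k}$, let $\mathcal V$ be the span of the functions $x^je^{-rx}$ with $j$ less than the multiplicity of $r$ in the list. We use three classical facts.

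1. Given a probability measure and finitely many integrable functions, some finitely supported probability measure gives them the same integrals (Richter, 1957).
2. Every finitely supported positive measure agrees on $\mathcal V$ with a positive measure having at most $k$ atoms. This is the lower principal representation for the Chebyshev system $\mathcal V$, on a compact interval containing the support in its interior (Karlin and Studden, 1966, Chapter II).
3. The number of real zeros of a nonzero real exponential sum, counted with multiplicity, is at most the number of sign changes of its coefficients, ordered by exponent (Pólya and Szegő, 1976, Part V).

**Lemma C.3 (Markov–Krein comparison).** Let $\mu$ be a probability measure under which $\mathcal V$ is integrable. There is a unique positive measure $\sigma$ with at most $k$ atoms that agrees with $\mu$ on $\mathcal V$. For every real $r$ with $\hat\mu(r)<\infty$,
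$$
(\hat\mu(r)-\hat\sigma(r))\prod_{i=1}^{2k}(r-r_i)\ge0.
$$

*Proof.* Facts 1 and 2 give existence. The difference of two such measures has at most $2k$ atoms, and its transform has $2k$ zeros. Fact 3 therefore gives uniqueness.

Fix $r$. By Fact 1, applied to $\mathcal V$ and $e^{-rx}$, we may take $\mu$ finitely supported. Suppose $\mu\ne\sigma$. The measure $\mu-\sigma$ has at most $k$ negative atoms, hence at most $2k$ sign changes. By Fact 3 it has exactly $2k$, and the $r_i$ are all the real zeros of its transform, with multiplicity. Its leftmost atom must then be positive, so the transform is positive near $+\infty$. This determines the sign everywhere. ∎

**Lemma C.4 (A finite-order bound).** Let $\lambda>0$, $M\ge1$ and $n\ge2$. Let $\mu,\mu'$ be admissible laws that $d$-match to order $n$. Suppose $\hat\mu(-\lambda)\le M$, and also $\hat\mu(1+\lambda)\le M$ if $d=2$. Then
$$
|\hat\mu(s)-\hat\mu'(s)|\le2M\,B_d(s)^{n-1}\qquad(0<s<1).
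$$

*Proof.* Let $\Sigma_1$ be the strip $-\lambda\le\operatorname{Re}z\le1$, and $\Sigma_2$ the strip $-\lambda\le\operatorname{Re}z\le1+\lambda$. Direct substitution shows that $|B_d|=1$ on $\partial\Sigma_d$, and that $|B_d|\to1$ at infinity within the strip. The function $B_d$ is analytic on $\Sigma_d$. Its only zeros there are a simple zero at $0$ and, if $d=2$, a simple zero at $1$.

Call a law $\sigma$ *good* if $|\hat\sigma|\le M$ on $\Sigma_d$ and $\hat\sigma-\hat\mu$ has a zero of multiplicity at least $n-1$ at each zero of $B_d$ in the strip. By convexity, the first condition need only be checked at the two real boundary points. For good $\sigma$, the maximum principle applied to $(\hat\sigma-\hat\mu)/B_d^{n-1}$ gives $|\hat\sigma(s)-\hat\mu(s)|\le2MB_d(s)^{n-1}$. It suffices to enclose $\hat\mu'(s)$ between the transforms of two good laws.

Let $d=2$. Apply Lemma C.3 with $0$ and $1$ each repeated $j$ times, for $j=n$ and $j=n+1$. Each resulting law is the same for $\mu$ and $\mu'$. It is good because $(r(r-1))^j>0$ outside $[0,1]$. At $r=s$ the two signs are opposite, which gives the enclosure.

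Let $d=1$ and $k=\lfloor n/2\rfloor$. With $0$ repeated $2k$ times, Lemma C.3 gives a law common to $\mu$ and $\mu'$. It is good, and its transform at $s$ is at most $\hat\mu'(s)$.

Next take $0$ repeated $2k+1$ times and $1$ once. This gives admissible laws $\sigma$ for $\mu$ and $\sigma'$ for $\mu'$, where $\sigma$ is good and $\hat\mu'(s)\le\hat\sigma'(s)$. The sum $\hat\sigma'-\hat\sigma$ has at most $2k+2$ terms and a zero of multiplicity at least $2k+1$ at $0$. By Fact 3, it either vanishes identically or changes sign at $0$ and has no other real zero. So either $\hat\sigma'(s)\le\hat\sigma(s)$, or $\hat\sigma'(-\lambda)\le\hat\sigma(-\lambda)$ and $\sigma'$ is good. In both cases a good law bounds $\hat\mu'(s)$ from above. ∎

**Upper bounds.** For $\beta=1$, part (i) follows from Lemma C.4 and (3).

For $\beta>1$, put $\beta'=\beta/(\beta-1)$. Young's inequality gives $tx\le w(x)+Ct^{\beta'}$ for all $t>0$. Hence Lemma C.4 applies with $(t,Me^{Ct^{\beta'}})$ in place of $(\lambda,M)$.

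If $d=1$, let $n\to\infty$ and then $t\to\infty$. The ratio $B_1(s)$ tends to $s/(2-s)=(1-\tau)/(1+\tau)$. If $d=2$, then $B_2(s)\le C/t^2$ for $t\ge1$. Choosing $t=n^{1/\beta'}$ gives the bound $\exp(-(2/\beta')n\log n+O(n))$.

**Lower bound for $\beta=1$.** Let $\nu_n$ have transform $B_d(z)^{n+1}e^{z^2}$. It is $d$-null to order $n$. The derivative of $B_d$ is bounded on a strip slightly wider than $\Sigma_d$, so $|B_d|^{n+1}\le C$ within distance $1/n$ of $\Sigma_d$. Apply (4) on the left edge of this enlarged strip for $x>0$, and on the right edge for $x<0$. This gives $N_d(\nu_n)\le Cn$, which proves (5).

**Lower bound for $\beta>1$, $d=1$.** Take $\hat\nu_n(z)=z^{n+1}(2-z)^{-n-3}$ on $\operatorname{Re}z<2$. By partial fractions, $\nu_n$ is supported on $(-\infty,0]$, with density $e^{2x}$ times a polynomial. It is $1$-null to order $n$.

On $\operatorname{Re}z=1+1/n$ we have $|\hat\nu_n(z)|\le C|2-z|^{-2}$. Fourier inversion bounds the density by $Ce^{(1+1/n)x}$. Thus $N_1(\nu_n)\le Cn$, and (5) follows.

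**Lower bound for $\beta>1$, $d=2$.** Put $\ell=n^{1/\beta-1}$ and take
$$
\hat\nu_n(z)=\big[(1-e^{-\ell z})(1-e^{-\ell(1-z)})\big]^{n+1}.
$$
This measure is $2$-null to order $n$. It has total variation at most $4^{n+1}$ and is supported in $|x|\le2n^{1/\beta}$. Hence $N_2(\nu_n)\le e^{O(n)}$, while $\hat\nu_n(s)\ge(c_\tau\ell^2)^{n+1}$. This proves (5) and completes the proof of Theorem 3.1. ∎

### C.4 Proof of Theorem 3.2

Choose $\alpha\in(\beta,1/2)$. Let $\nu$ have density $e^{-x^\alpha\cos\pi\alpha}\sin(x^\alpha\sin\pi\alpha)$ on $(0,\infty)$. Both norms of $\nu$ are finite. For every integer $j\ge0$,
$$
\int x^jd\nu=\operatorname{Im}\int_0^\infty x^j\exp(-e^{-i\pi\alpha}x^\alpha)\,dx=\operatorname{Im}\Big[\frac1\alpha\Gamma\Big(\frac{j+1}\alpha\Big)e^{i\pi(j+1)}\Big]=0.
$$
By Pollard (1946), $r\mapsto\hat\nu(r)/\pi$ is the density of the one-sided stable law with Laplace transform $e^{-t^\alpha}$. This density is analytic on $(0,\infty)$, so it is positive almost everywhere there. It is a rescaling of its own convolution square, so it is positive at every $r>0$.

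Thus $\nu*\nu^*$ is $2$-null to every order and has finite $N_2$. Its transform $\hat\nu(s)\hat\nu(1-s)$ is positive on $(0,1)$. Apply Lemma C.1 to the constant sequence $\nu_n=\nu*\nu^*$, and let $\mu'$ be any one of the resulting laws $\mu_n$. The difference $\mu'-\mu$ is a positive multiple of $\nu*\nu^*$, which proves the theorem. ∎

### C.5 Proof of Theorem 3.3

If $\mu$ has at most $k$ atoms, then $\sigma_k=\mu$ and $h_k=0$, so the remainder statements are trivial. Otherwise, the nodes $t_1,\dots,t_k$ of $\sigma_k$ are the zeros of the monic orthogonal polynomial $q_k$, and $h_k=\int q_k^2\,d\mu$.

Let $\varphi_r$ be the Hermite interpolant of $e^{-rx}$ at the doubled nodes. The Hermite–Genocchi formula gives
$$
e^{-rx}-\varphi_r(x)=\frac{r^{2k}}{(2k)!}\,q_k(x)^2\,\mathbb Ee^{-rZ_x},
$$
where $Z_x$ is a convex combination of $t_1,t_1,\dots,t_k,t_k,x$ with weights uniform on the simplex. Since $\int\varphi_r\,d\mu=\hat\sigma_k(r)$, integration gives
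$$
\hat\mu(r)-\hat\sigma_k(r)=r^{2k}\hat\vartheta(r)\qquad(0\le r\le1)
$$
for a positive measure $\vartheta$ of mass $h_k/(2k)!$.

At $r=1$, this shows that $\sigma_k$ is admissible and that $\hat\vartheta(1)\le1$. Hölder's inequality gives $\hat\vartheta(s)\le\hat\vartheta(0)^{1-s}\hat\vartheta(1)^s$, which proves (2). The limit as $\tau\uparrow1$ follows by dominated convergence, using $e^{-sx}\le1+e^{-x}$.

Finally, $\sigma_j$ is the Gauss rule of $\sigma_{j+1}$ for $j<k$. Applying the first inequality of (2) to $\sigma_{j+1}$ gives $F_j\le F_{j+1}$. ∎

### C.6 Proof of Corollary 3.4

Any rule returns the same value on the laws $\mu$ and $\mu_n$ of Theorem 3.1(ii). On one of them, its error is at least half the difference of their SRFE values. This proves the lower bound.

For $d=1$, the admissible law $\sigma_{\lceil n/2\rceil}$ depends only on the first $n$ cumulants and $1$-matches $\mu$ to order at least $n-1$. Theorem 3.1(i) applies, and $\mathcal E_{n-1,1}\sim\mathcal E_{n,1}$.

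For $d=2$, use the law of Lemma C.3 with $0$ and $1$ each repeated $n+1$ times. It is admissible, depends only on the given cumulants, and $2$-matches $\mu$ to order $n$. Theorem 3.1(i) applies again. Neither construction involves $\beta$, $\lambda$ or $M$. ∎
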